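# Finite-State Automata in Recurrent Neural Networks That Have Lost Almost All of Their Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Omlin and Giles protect a second-order recurrent implementation of an $n$-state deterministic finite-state automaton (DFA) against $f$ stuck-at-zero neurons by using $(f+1)(n+1)$ neurons. We ask how few neurons have to stay alive. For every DFA and all large $N$, we construct a network with $N$ state neurons and fixed weights in which **any** set of at least $C\log^3N$ survivors recognizes the language from a suitable initial state, where $C$ depends only on $n$. With $C'\log^4N$ survivors no diagnosis is needed: one fixed start-up word of polylogarithmic length makes the damaged network find that state itself. Hence $f+(\log f)^{O(1)}$ neurons tolerate $f$ worst-case faults. Both constructions work with hard-limiting or sigmoidal neurons. Conversely, for a certain four-state DFA, hard-limiting networks need $\Omega(\sqrt{\log N/\log\log N})$ survivors whatever their real weights, and $\Omega(\log N)$ survivors if the weight alphabet has bounded size.

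## 1 INTRODUCTION

A neuron whose output is stuck at zero has in effect been deleted. A network tolerates such faults if its large induced subnetworks all perform the same task. Omlin and Giles [13] achieve this for DFAs by giving each state $f+1$ neurons of its own. In the worst case, that design survives the loss of less than a fraction $1/(n+1)$ of its neurons. From a study of binary state codes fixed in advance, they conclude that duplication is unavoidable.

We count the survivors instead of the faults. Can a network lose 99% of its neurons, chosen by an adversary, and still implement the DFA with the same weights? Could a bounded number of survivors be enough? We show that, for hard-limiting networks and a worst-case DFA of fixed size, the number of survivors needed is $(\log N)^{\Theta(1)}$. The key is to let the code of a state depend on the faults, and to let the damaged network choose that code.

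Earlier work concerns other regimes. Replicating the compact networks of Horne and Hush [10], or amplifying a threshold network by copies [12], still multiplies $f$ by the size of a working network. Cotteret et al. [6] give distributed implementations of automata and test them under noisy and sparse weights. The circuits of Anshu et al. [3] withstand a harsher kind of fault, namely arbitrary corruption at every step, on a small fraction of their bits. Barylli et al. [4] train a policy that repairs damaged circuits.

The closest ideas are coding for memories with defective cells [11, 5], where any defect fraction below one is allowed, and the fault-tolerant graphs of Hayes [9], which retain a desired subgraph after deletions. Both assume a reliable agent that knows the defects and does the encoding or reconfiguration. Here no connection can be changed, unused healthy neurons cannot be disconnected, and in our second construction the agent must itself run on the damaged network.

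We borrow three techniques: greedy embedding in dense graphs [7], random graphs that contain a pattern in every small vertex set (see [1]), and lists of hash partitions [2]. Storing information in the number of ones of a word also appears in [5].

Section 2 fixes the model. Section 3 describes a network in which a few neurons simulate the DFA while others keep the remainder silent. Section 4 shows that such a configuration exists among any sufficiently many survivors, and section 5 shows how the network finds it. Section 6 contains the lower bounds. We close with a comparison of designs and some open problems.

## 2 AUTOMATA, NETWORKS AND FAULT MODEL

Let $M=\langle\Sigma,Q,q_1,F,\delta\rangle$ be a DFA with $n$ states. Constants in $O(\cdot)$, including those in exponents, may depend on $n$.

A network has state neurons $1,\dots,N$, second-order weights $W_{xya}$ and biases $b_x$. Input symbols have the unary encoding. Let $U$ be the set of *healthy* state neurons; all others permanently output zero. We describe a state of a hard-limiting network by its set $X\subseteq U$ of high neurons. Reading a symbol $a$ takes one step and produces

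$$X'=\Big\{x\in U:\ b_x+\sum_{y\in X}W_{xya}>0\Big\}.\tag{1}$$

As permitted in [13], a string is followed by an end symbol $\#$. The string is accepted if the response neuron then fires, that is, if

$$b_0+\sum_{y\in X}W_{0y\#}>0.\tag{2}$$

The input neurons and the response neuron are fault-free. The response neuron has no outgoing weights.

**Definition 2.1** *Let $1\le g\le N$. A network is $g$-survivable for a language $L$ if, for every $U$ with $|U|\ge g$, there is an initial state $X\subseteq U$ from which it accepts exactly $L$.*

Only the initial state may depend on $U$, and section 5 removes that dependence too. For constructions it is enough to consider hard-limiting neurons, by the usual high-gain argument.

**Lemma 2.1** *Every hard-limiting network has a sigmoidal counterpart of the same size that accepts the same strings, for every $U$ and every binary initial state.*

**Proof:** Lower the biases slightly, so that the behavior is unchanged and all net inputs on binary states have absolute value at least some $\eta>0$. Let $\omega\ge1$ bound the total absolute weight entering a neuron on any symbol. Multiply all weights and biases by an $H$ with $e^{-H\eta/2}\le\eta/(2\omega)$.

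If all outputs are within $\eta/(2\omega)$ of their binary values, then every scaled net input has the correct sign and absolute value at least $H\eta/2$. The next outputs are therefore again within $\eta/(2\omega)$ of their binary values. Induction on the string length completes the proof. ∎

## 3 DFA IMPLEMENTATION IN AN INHIBITORY NETWORK

### 3.1 Network Construction

If each neuron had a fixed role, the adversary could delete all neurons of one role. We therefore attach roles to *pairs* of neurons.

The set of *roles* is $R=(Q\cup\{*\})\times\{0,1\}$, and $h=|R|=2n+2$. Two roles that differ only in their second coordinate are *mates*. For $q\in Q$, let $R(q)$ consist of $(q,0)$ and $(q,1)$, together with $(*,0)$ and $(*,1)$ if $q\in F$.

A *label* is an ordered pair of distinct roles. It is *strong* if they are mates and *weak* otherwise. A *wiring* $\chi$ either leaves a pair of distinct neurons $x,y$ unconnected, or makes them *neighbors* with $\chi(x,y)=(r,r')$ and $\chi(y,x)=(r',r)$ for some label $(r,r')$. If $\chi(x,y)=\lambda$, we call $y$ a $\lambda$-neighbor of $x$, and a *strong neighbor* if $\lambda$ is strong.

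Put

$$V_a(r,r')=\begin{cases}5&\text{if } r'=(q,i)\text{ with } q\in Q\text{ and } r\notin R(\delta(q,a)),\\ 1&\text{otherwise.}\end{cases}$$

Given a wiring and an integer $k\ge1$, we program

$$W_{xya}=\begin{cases}5k&\text{if } x=y,\\ -V_a(r,r')&\text{if }\chi(x,y)=(r,r')\text{ is weak},\\ -V_a(r,r')-5k&\text{if }\chi(x,y)=(r,r')\text{ is strong},\\ 0&\text{otherwise,}\end{cases}\tag{3}$$

$$b_x=\tfrac92,\qquad W_{0y\#}=1,\qquad b_0=-k-3.\tag{4}$$

Thus a neuron fires unless it is inhibited, and the response neuron merely counts the high neurons.

### 3.2 Network Dynamics

**Definition 3.1** *A core is a set $K=\{z_r:r\in R\}$ of $h$ neurons with $\chi(z_r,z_{r'})=(r,r')$ for all $r\ne r'$. A site in $U$ is a core $K\subseteq U$ together with a set $B\subseteq U\setminus K$ of $k$ neurons, called blockers, such that*

- *(S1) no blocker has a neighbor in $K$;*
- *(S2) no two blockers are strong neighbors;*
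- *(S3) every $x\in U\setminus(K\cup B)$ has a strong neighbor in $B$ or at least five neighbors in $B$.*

A site gives the DFA state $q$ the code $X(q)=B\cup\{z_r:r\in R(q)\}$.

**Lemma 3.1** *For any site in $U$, the symbol $a$ takes $X(q)$ to $X(\delta(q,a))$. Started in $X(q_1)$, the network accepts exactly $L(M)$.*

**Proof:** By (S1) and (S2), a blocker has net input at least $9/2+5k-5(k-1)>0$. A healthy neuron outside $K\cup B$ is low, so by (S3) its net input is at most $9/2-5<0$.

A core neuron $z_r$ is high exactly when its mate is high. The terms $\pm5k$ therefore cancel, and its net input is

$$\frac92-\sum_{r'\in R(q)\setminus\{r\}}V_a(r,r').$$

If $r\in R(\delta(q,a))$, the sum has at most four terms, all equal to 1, so $z_r$ fires. Otherwise, at least one of $(q,0),(q,1)$ differs from $r$ and contributes 5, so $z_r$ does not fire.

Finally, $|X(q)|$ equals $k+4$ for $q\in F$ and $k+2$ for $q\notin F$. By (4) the response is correct. ∎

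## 4 FAULT-TOLERANT DESIGN

We need one wiring in which every sufficiently large $U$ contains a site. The main difficulty is (S3), since a fixed number of blockers must silence all the other survivors, however many there are.

### 4.1 Random Wiring

Let $N$ be large and $\ell=\lceil\ln N\rceil$. Define

$$p=\frac1{60h^3},\qquad \beta=\frac{(p/2)^h}{8h},\qquad t=\frac{32\ell}{p},\qquad k=6t,\qquad D=\frac{8h^2t}{\beta},$$

$$s=k(D+1),\qquad \Delta=8hs,\qquad g=16t\Delta,\qquad \tau=\frac{2ht}{\beta g}.$$

Then $t,k,D$ are $O(\ell)$, $s$ and $\Delta$ are $O(\ell^2)$, and $g=O(\ell^3)$. Also $\beta g\ge ht$.

Wire the pairs independently, using each weak label with probability $p$ and each strong label with probability $\tau$. A given pair is connected with probability at most $h^2p+h\tau\le1/(30h)$.

Relative to a set $Y$ of neurons, write $\Gamma(x)$ for the set of neighbors of $x$ in $Y$. Call $z\in Y$ *shadowed* if some neuron $x\ne z$ satisfies

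$$|\Gamma(x)|\ge\Delta\qquad\text{and}\qquad|\Gamma(x)\cap\Gamma(z)|\ge\frac{|\Gamma(x)|}{2h}.$$

**Lemma 4.1** *With probability tending to one, the wiring has the following properties.*

- *(P1) For every weak label $\lambda$ and every set $Z$ with $|Z|\ge t$, fewer than $t$ neurons outside $Z$ have fewer than $p|Z|/2$ $\lambda$-neighbors in $Z$.*
- *(P2) For every strong label $\lambda$ and all disjoint sets $Z,Z'$ of size at least $\beta g$, some neuron of $Z$ has at least $ht$ $\lambda$-neighbors in $Z'$.*
- *(P3) In every set $A$ of $g$ neurons, at least $g/2$ neurons have at most $D$ strong neighbors in $A$.*
- *(P4) Every set $Y$ with $|Y|\le g$ has fewer than $3s$ shadowed neurons.*

**Proof:** We use the Chernoff bounds for a sum $\Xi$ of independent indicators. If its mean is $\mu$, then $\Pr(\Xi\le\mu/2)\le e^{-\mu/8}$. If its mean is at most $\mu$, then $\Pr(\Xi\ge2\mu)\le e^{-\mu/3}$, and $\Pr(\Xi\ge\nu)\le(e\mu/\nu)^\nu$ for $\nu\ge\mu$.

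(P1) Fix $\lambda$, a set $Z$ of size $j\ge t$, and $t$ neurons outside it. If all $t$ are deficient, the number of $\lambda$-pairs from them to $Z$ is below half of its mean $ptj$. This has probability at most $e^{-ptj/8}\le N^{-4j}$. There are at most $N^{2j}$ choices of the sets. Sum over $j$ and $\lambda$.

(P2) It suffices to treat sets of size $j=\lceil\beta g\rceil$. A failure gives fewer than $htj\le\tau j^2/2$ $\lambda$-pairs from $Z$ to $Z'$. This has probability at most $e^{-\tau j^2/8}\le e^{-htj/4}\le N^{-4j}$, and there are at most $hN^{2j}$ choices.

(P3) The mean number of strong pairs in $A$ is at most $\mu=h\tau g^2/2=gD/8$. Except with probability $e^{-\mu/3}\le N^{-2g}$, the strong degrees inside $A$ sum to less than $4\mu=gD/2$, which gives the claim. There are at most $N^g$ sets $A$.

(P4) Suppose that $Y$ has $3s$ shadowed neurons, and choose a witness $x(z)$ for each. Every subgraph of the graph with edges $\{z,x(z)\}$ has at most as many edges as vertices, so this graph is 3-colorable. Hence there is a set $Z$ of $s$ shadowed neurons disjoint from $x(Z)$.

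Put $Y'=Y\setminus(Z\cup x(Z))$, and let $E_z$ be the set of neighbors of $x(z)$ in $Y'$. We have removed at most $2s=\Delta/(4h)$ neurons from $Y$. Consequently, for every $z\in Z$,

$$|E_z|\ge4hs,\quad\text{and $z$ has at least $|E_z|/(4h)$ neighbors in $E_z$.}\tag{5}$$

Now fix $Y$, $Z$ and the map $x(\cdot)$, and reveal the pairs between $x(Z)$ and $Y'$. This determines the sets $E_z$, while the pairs between $Z$ and $Y'$ remain independent. For one $z$ with $|E_z|\ge4hs$, condition (5) has probability at most $(4e/30)^{|E_z|/(4h)}\le e^{-s}$. So (5) holds for all $z\in Z$ with probability at most $e^{-s^2}$.

There are at most $N^{g+2s}\le N^{2g}$ choices. Since $g=128hts$ and $s\ge384ht\ell$, we have $s^2\ge3g\ell$. The total probability is at most $N^{-g}$. ∎

From now on we fix a wiring with these four properties.

### 4.2 Finding a Core

**Lemma 4.2** *Every set of at least $g/4$ neurons contains a core.*

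**Proof:** Take disjoint candidate sets $C_r$, $r\in R$, of size $g/(4h)$. We fill the roles one at a time, with mates consecutive. After choosing $z_r\in C_r$, we restrict the set $C_{r'}$ of each unfilled role to the $(r,r')$-neighbors of $z_r$.

Call a candidate for $r$ *acceptable* if it would retain at least a fraction $p/2$ of every such $C_{r'}$ with $(r,r')$ weak. As long as we choose acceptable candidates, an unfilled role whose mate is also unfilled has at least $(p/2)^hg/(4h)=2\beta g$ candidates. By (P1), fewer than $ht$ candidates for the current role are unacceptable.

If $r$ is the first of two mates, it has at least $2\beta g-ht\ge\beta g$ acceptable candidates. By (P2), one of them leaves at least $ht$ candidates for the mate, and we choose it. At the next step, at least one of those $ht$ candidates is acceptable. Thus every role is filled. ∎

### 4.3 Silencing the Other Survivors

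Fix $U$ with $|U|\ge g$. Let $A$ consist of its $g$ least elements, and let $Y$ be the set of neurons of $A$ with at most $D$ strong neighbors in $A$. By (P3), $|Y|\ge g/2$. The *pool* $P$ of a core $K\subseteq Y$ is the set of neurons of $Y\setminus K$ that have no neighbor in $K$.

**Lemma 4.3** *There is a core $K\subseteq Y$ such that $|P|>s$, and every neuron $x\notin K$ with a neighbor in $K$ has more than $s$ neighbors in $P$.*

**Proof:** Call a neuron $x$ *thin* if $|\Gamma(x)|<\Delta$. There are fewer than $t$ thin neurons. Otherwise we could take $t$ of them and let $Z$ be the rest of $Y$. Then $|Z|\ge g/4$ and $p|Z|/2\ge\Delta$, contradicting (P1).

Delete from $Y$ the shadowed neurons and all neighbors of thin neurons. At least $g/2-3s-t\Delta\ge g/4$ neurons remain. By lemma 4.2, they contain a core $K$.

Let $x\notin K$ have a neighbor in $K$. Then $x$ is not thin. Since no member of $K$ is shadowed, fewer than half of the neurons in $\Gamma(x)$ have a neighbor in $K$. So $x$ has more than $\Delta/2-h\ge s$ neighbors in $P$.

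This also gives $|P|>s$, unless there is no such $x$. In that case $P=Y\setminus K$, which is larger than $s$. ∎

Given $K$ and a partial set $B$ of blockers, call a neuron *available* if it lies in $P\setminus B$ and has no strong neighbor in $B$. Call a neuron of $U\setminus(K\cup B)$ *exposed* if it violates (S3). Figure 1 shows how we choose the blockers.

> Start with $B=\emptyset$ and repeat $k$ times:
>
> 1. If no neuron is exposed, add the least available neuron to $B$.
> 2. Otherwise, let $x$ be the least exposed neuron. If $x$ has an available neighbor, add the least one to $B$. If it has none, add $x$ itself.

Figure 1: **Algorithm for Choosing the Blockers**

**Lemma 4.4** *For the core of lemma 4.3, the algorithm produces a site in $U$.*

**Proof:** Adding an available neuron makes at most $D+1$ neurons unavailable, by the definition of $Y$. Adding a neuron without available neighbors makes at most one neuron unavailable. At most $k(D+1)=s$ neurons of $P$ are therefore ever lost.

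By lemma 4.3, an available neuron always exists, and every neuron outside $K$ with a neighbor in $K$ always has an available neighbor. So an exposed neuron that is itself added to $B$ has no neighbor in $K$. Being exposed, it has no strong neighbor in $B$ either. This proves (S1) and (S2).

After $t$ rounds, (P1) and $pt/2\ge5$ show that fewer than $t$ neurons are exposed. No neuron becomes exposed later. Whenever an exposed neuron is selected, it joins $B$ or gains a neighbor in $B$, so it is selected at most five times. The remaining $5t$ rounds therefore establish (S3). ∎

Lemmas 3.1 and 4.4 give our first result.

**Theorem 4.1** *For every DFA $M$ and all sufficiently large $N$, there is a network with $N$ state neurons that is $g$-survivable for $L(M)$ with $g=O(\log^3N)$. The weights and biases of its state neurons take at most seven values.*

## 5 START-UP WITHOUT DIAGNOSIS

We now let the network compute $X(q_1)$ itself. We add *control symbols*, which are read only before a string. Each control symbol has its own weights and its own biases; equivalently, its input neuron also has first-order connections. On such a symbol, every healthy neuron may apply a threshold function of our choice to the current state. Neither these functions nor the sequence of control symbols may depend on $U$.

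### 5.1 A Search Program

Put $\kappa=k+4$. A *query* specifies a set $Z\subseteq U$ with $|Z|\le\kappa$, a number $z$, and one of the following conditions on a neuron $x$:

1. no restriction;
2. $x$ has a $\lambda$-neighbor in $Z$, for a specified label $\lambda$;
3. $x$ has no strong neighbor in $Z$ and fewer than five neighbors in $Z$.

The answer is the least $x\in U\setminus Z$ with $x>z$ that satisfies the condition, or 0 if there is none. For fixed $x$, each condition is a threshold function of $Z$.

**Lemma 5.1** *There is a fixed sequence of $\ell^{O(1)}$ instructions on $O(\ell^2)$ memory bits which, for every $U$ with $|U|\ge g$, lists the set $X(q_1)$ of a site in $U$. Each instruction is a query on fixed registers or sets a bit to a threshold function of other bits.*

**Proof:** Queries of type 1 enumerate $A$. Queries of type 2 with $|Z|=1$ reveal the label between any two healthy neurons, so they decide membership in $Y$ and availability. Queries of type 3 with $Z=B$, repeated to skip the members of $K$, find the least exposed neuron.

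The program runs through the $h$-tuples of $Y$. For each tuple that is a core, it runs figure 1, abandoning the tuple if a step is impossible, and tests (S1)–(S3). Some tuple succeeds by lemma 4.4. The program stores $O(k)$ numbers of $O(\ell)$ bits and takes $\ell^{O(1)}$ steps on a Turing machine.

One step of a machine with $O(\ell^2)$ tape cells is computed by a fixed Boolean circuit of size $O(\ell^2)$. Repeat this circuit up to the time bound, reusing its work bits. After each repetition make a query, and ignore its answer if the machine did not ask for it. ∎

### 5.2 Running the Program on the Survivors

Let the program use $\sigma=O(\ell^2)$ bits. Consider partitions of the neurons into $J=(\kappa+2)(\sigma+1)$ *cells*, grouped into $\kappa+2$ *regions*. Each region has one *guard cell* and $\sigma$ *memory cells*. A partition is *good* for $U$ if every cell contains at least $\kappa+2$ healthy neurons. Put

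$$g'=\max\{g,\ 2J(\kappa+2)\}=O(\ell^4).$$

**Lemma 5.2** *There is a list of $g'$ partitions that contains a good one for every $U$ with $|U|\ge g'$.*

**Proof:** Assign the neurons to cells independently and uniformly. For a fixed set of size $g'$, the Chernoff bound shows that the partition fails with probability at most $Je^{-\kappa/4}\le N^{-2}$. All of $g'$ independent partitions fail with probability at most $N^{-2g'}$, and there are at most $N^{g'}$ sets. ∎

We do not know which partition is good, so we try them all. A later trial must not undo an earlier success.

**Lemma 5.3** *For each partition there is a control word of length $\ell^{O(1)}$ such that, whenever $|U|\ge g'$,*

- *(a) it leaves every state $X$ with $1\le|X|\le\kappa$ unchanged;*
- *(b) it takes $\emptyset$ to $\emptyset$ if the partition is not good;*
- *(c) it takes $\emptyset$ to the set $X(q_1)$ of lemma 5.1 if the partition is good.*

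**Proof:** Let $\varphi_x$ be a threshold function of the state. The rule "raise $x$ if $\varphi_x$ holds, and otherwise keep its value" is again a threshold function, obtained by adding a large self-weight. The same is true of the corresponding rule for lowering $x$. All symbols of the word are of these two kinds.

*Opening.* The first four symbols act as follows.

1. Raise every neuron if $X=\emptyset$.
2. Lower $x$ if at least $\kappa+2$ smaller neurons of its cell are high.
3. If $|X|=J(\kappa+2)$, lower everything except the $\kappa+1$ least high neurons of the first guard cell.
4. Lower every neuron if $|X|\ge\kappa+2$.

To implement the third symbol, let $d_x$ count the smaller high neurons in the cell of $x$. After the second symbol, $|X|\le J(\kappa+2)$, and every high $x$ has $d_x\le\kappa+1$. We can therefore use the test $|X|+d_x\ge J(\kappa+2)+\kappa+1$ in the first guard cell and the test $|X|\ge J(\kappa+2)$ elsewhere.

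These four symbols fix the states in (a). Starting from $\emptyset$, the first two leave at least $\kappa+2$ high neurons, since $|U|\ge g'$. They leave exactly $J(\kappa+2)$ if and only if the partition is good. The opening thus ends in $\emptyset$ if the partition is not good. If it is good, exactly $\kappa+1$ neurons remain high, all in the first guard cell.

*Guards.* Let $G_i$ be the number of high neurons in the guard cell of region $i$. We *guard* a symbol by $i$ by adding $\Lambda(G_i-\kappa-1)$ to the linear form of each test $\varphi_x$, where $\Lambda$ is large. The symbol then acts as before if $G_i=\kappa+1$ and does nothing if $G_i\le\kappa$. Every remaining symbol will be guarded, which proves (a) and (b). Assume from now on that the partition is good.

*Memory.* One region $i$ at a time is the *home*, beginning with the first. It has $G_i=\kappa+1$, and symbols are guarded by $i$. Each of its memory cells has zero or one high neurons, and this count is the stored bit. Bits are therefore linear functions of the network state.

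Three symbols write a bit. The first lowers its cell. The second raises the cell if the required test holds. The third lowers every neuron of the cell that has a smaller high neuron in the cell. The test may be any threshold function of the neurons outside the cell.

To move the home to region $j$, copy the bits into its memory cells, raise its guard cell, and trim that cell to its $\kappa+1$ least high neurons. Then lower region $i$ with a symbol guarded by $j$.

*Addressing.* For fixed $x$, the conditions "this register holds $x$" and "this register holds a number at least $x$" are threshold functions of the bits. Using one symbol per list entry, we can thus raise or lower those members of a stored set $Z\subseteq U$ that lie outside the home. After raising them, we compare the number of high neurons outside the home with the stored number $|Z|$. This gives a bit telling whether $Z$ avoids the home.

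*Queries.* To answer a query, make each region the home in turn, and do the following outside it.

1. Raise $Z$, and record whether $Z$ avoids the home.
2. Raise every $x$ that satisfies the query condition with respect to the high neurons outside the home.
3. Lower $Z$, then all $x\le z$, and then all but the least remaining neuron.
4. Record the number of that neuron, or 0 if there is none. Each binary digit is an OR of neuron outputs.
5. Lower everything outside the home.

At least two of the $\kappa+2$ regions avoid $Z$. If the query has a nonzero answer, that neuron lies outside at least one of them. The answer is therefore the least nonzero number recorded at a home that avoids $Z$, or 0 if there is none. The $O(\ell^2)$ work bits for keeping this minimum are included in $\sigma$. We can now execute the whole program.

*Output.* Let $Z=X(q_1)$ be the listed set, and again make each region the home in turn. Raise $Z$ outside the home, and record whether $Z$ avoids the home. With one symbol, lower the entire home if that bit is 1. Then, still guarded by that region, lower everything outside it and move on.

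At the first home that avoids $Z$, the state becomes exactly $Z$. Since $|Z|\le\kappa$, all later symbols do nothing. This proves (c). The sequence of symbols is independent of $U$ and has length $\ell^{O(1)}$. ∎

**Theorem 5.1** *For every DFA $M$ and all sufficiently large $N$, there are a network with $N$ state neurons, a control word of length $(\log N)^{O(1)}$, and a number $g'=O(\log^4N)$ with the following property. For every set of at least $g'$ healthy neurons and every initial state, the network accepts exactly $L(M)$ after reading the control word.*

**Proof:** Use the network of theorem 4.1. The word begins with a symbol that lowers every neuron. It continues with the words of lemma 5.3 for the partitions of lemma 5.2. Each trial before the first good partition returns $\emptyset$. That partition produces $X(q_1)$, and the later trials preserve it. Now apply lemma 3.1. ∎

There are no more control symbols than letters in the control word. Taking $N=f+O(\log^4f)$ and using lemma 2.1, we obtain:

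**Corollary 5.1** *For every regular language and every $f\ge2$, a hard-limiting or sigmoidal network with $f+O(\log^4f)$ state neurons and a fixed start-up word tolerates any $f$ stuck-at-zero state neurons. Its total number of neurons, including all input neurons, is $f+(\log f)^{O(1)}$ as $f\to\infty$.*

## 6 LIMITS OF FAULT-TOLERANCE

Let $L_4$ be the language of the following DFA over $\{a,c\}$. The states are the pairs $(u,v)\in\{0,1\}^2$, and the start state is $(0,0)$. The symbol $a$ flips $u$, the symbol $c$ exchanges $u$ and $v$, and a state accepts if $v=1$.

All networks in this section are hard-limiting. A start-up word merely produces an initial state, so the bounds also apply to networks that use one.

**Lemma 6.1** *If a network is $g$-survivable for $L_4$, then it has a set $V$ of at least $N/2$ neurons with the following property. For every healthy set $U\subseteq V$ with $|U|\ge g$, the map (1) for the symbol $a$ has a cycle of length at least two whose states all have fewer than $g$ high neurons.*

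**Proof:** Let $V$ be the larger of $\{y:W_{0y\#}\ge0\}$ and its complement. On subsets of $V$, the response $\rho(X)$ given by (2) is monotone, either increasing or decreasing.

Any $Z\subseteq V$ with $|Z|\ge g$ is an admissible healthy set, so both responses occur among its subsets. By monotonicity, $\rho(Z)\ne\rho(\emptyset)$. Hence every subset of $V$ with response $\rho(\emptyset)$ has fewer than $g$ elements.

Given $U$, start the network so that it accepts $L_4$. Let $\alpha$ be the empty string if $\rho(\emptyset)$ is rejection, and let $\alpha=ac$ otherwise. All strings $\alpha a^i$ get the response $\rho(\emptyset)$, so the states they reach have fewer than $g$ high neurons. These states eventually cycle. The cycle is not a fixed point, because $\alpha a^ic\in L_4$ exactly when $i$ is odd. ∎

We will find a set of survivors on which no such cycle exists. For distinct neurons $x,y$, define the *type*

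$$\Theta(x,y)=\big\{(T,\xi)\in\{0,\dots,g-1\}\times\{0,1\}:\ TW_{xya}+\xi W_{xxa}+b_x>0\big\}.$$

Call a linearly ordered set of neurons *uniform* if there is a set $\Theta$ such that $\Theta(x,y)=\Theta$ whenever $y$ precedes $x$, and $\Theta(x,y)\supseteq\Theta$ whenever $y$ follows $x$.

**Lemma 6.2** *Let $U$ be obtained from a uniform set of $2g+1$ neurons by deleting its first element. With healthy set $U$, every cycle of length at least two for the symbol $a$ contains a state with at least $g$ high neurons.*

**Proof:** Let $X\subseteq U$ with $|X|<g$, and let $x\in U$. Put $T=|X\setminus\{x\}|$, and let $\xi$ be the current value of $x$. The net input of $x$ is the average of

$$TW_{xya}+\xi W_{xxa}+b_x$$

over $y\in X\setminus\{x\}$. If $T=0$, it equals this expression with $y$ the deleted neuron. Therefore:

- (i) If $(T,\xi)\in\Theta$, then $x$ is high after the step.
- (ii) If $(T,\xi)\notin\Theta$ and no member of $X$ follows $x$, then $x$ is low after the step.

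Suppose that all states of a cycle of length at least two have fewer than $g$ high neurons. Let $z$ be the last neuron in the order that is ever high on this cycle.

At some step, from a state $X$, some neuron changes from high to low. By (i), $(|X|-1,1)\notin\Theta$. By (ii), $z$ is low either before or after that step.

Since $z$ takes both values, there is a step $X_1\to X_2$ of the cycle at which it changes from low to high. By (ii), $(|X_1|,0)\in\Theta$. By (i), every neuron of $U\setminus X_1$ then becomes high. Thus $|X_2|>g$, a contradiction. ∎

**Theorem 6.1** *If a hard-limiting network with $N$ state neurons and arbitrary real weights is $g$-survivable for $L_4$, then*

$$g=\Omega\Big(\sqrt{\log N/\log\log N}\Big).$$

*If the weights and biases of its state neurons take at most $w$ values, then $N<2w^2(2w)^{2w(2g+1)}$. In particular, $g=\Omega(\log N)$ for fixed $w$.*

**Proof:** By lemmas 6.1 and 6.2, the set $V$ contains no uniform set of size $2g+1$. We use Ramsey's theorem in the following form, given by the argument of [8]: if $\gamma\ge2$ and the pairs of $\gamma^{\gamma r}$ points are colored with $\gamma$ colors, then some $r$ points have all their pairs of one color.

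For fixed $x$, the type $\Theta(x,y)$ grows with $W_{xya}$. The types of $x$ therefore lie in a maximal chain of subsets of a set with $2g$ elements. There are $(2g)!$ such chains, each with $2g+1$ members. At least $N/(2(2g)!)$ neurons of $V$ share one chain.

Color each pair $y<x$ of these neurons by the smaller of $\Theta(x,y)$ and $\Theta(y,x)$, together with a bit telling whether $\Theta(x,y)\subseteq\Theta(y,x)$. This uses at most $\gamma=4g+2$ colors. A monochromatic set is uniform in the natural order or in its reverse. Hence

$$N<2\,(2g)!\,\gamma^{\gamma(2g+1)}.$$

Thus $\log N=O(g^2\log(g+1))$, which is the first claim.

For the second claim, group the neurons of $V$ by the pair $(b_x,W_{xxa})$. Some group has at least $N/(2w^2)$ members. Within it, the types form a chain with at most $w$ members, so the same coloring uses at most $2w$ colors. ∎

Finally, the end symbol cannot be dropped. In the other convention of [13], the response neuron is driven by the last symbol of the string, through weights $W_{0ya}$ and $W_{0yc}$ and a common bias $b_0$.

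**Observation 6.1** *Under that convention, a network that is $g$-survivable for $L_4$ has $g>N/2$.*

**Proof:** Let $U$ be the larger of $\{y:W_{0ya}\ge W_{0yc}\}$ and its complement. With this healthy set, either acceptance of $\alpha c$ implies acceptance of $\alpha a$ for every string $\alpha$, or the reverse implication holds for every $\alpha$. In $L_4$, the first implication fails for $\alpha=a$ and the second fails for $\alpha=ac$. ∎

## 7 SUMMARY

A recurrent network with fixed weights can implement a given DFA after all but polylogarithmically many of its state neurons have been destroyed, and it can find a working configuration without being told where the faults are. For hard-limiting networks, polylogarithmically many survivors are also necessary, already for a DFA with four states. Table 1 states these results as the cost of tolerating $f$ faults.

| design | neurons, excluding inputs | initialization |
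|---|---|---|
| replicated networks [13] | $(2f+1)(n+1)$ | fixed state |
| orthogonal codes [13] | $(f+1)(n+1)$ | fixed state |
| theorem 4.1 | $f+O(\log^3f)$ | state depending on the faults |
| theorem 5.1 | $f+O(\log^4f)$ | fixed word |
| lower bound, bounded weight alphabet | $f+\Omega(\log f)$ | any |
| lower bound, real weights | $f+\Omega(\sqrt{\log f/\log\log f})$ | any |

Table 1: **Cost of Tolerating $f$ Stuck-at-Zero Neurons.** The DFA is fixed and $f$ grows. The lower bounds are for $L_4$ and hard-limiting neurons.

The results are asymptotic. Our constants are $n^{O(n)}$, and the wiring is obtained probabilistically. Faults must be present before start-up; if more neurons fail later, the same control word can be read again before the next string.

Three questions remain open. The first is the exact exponent of $\log N$, which lies between 1 and 3 for bounded weight alphabets. The second is whether a fraction of faults tending to one can be tolerated for every DFA from a fixed initial state, with no start-up word. The third is whether unsaturated sigmoidal neurons, to which theorem 6.1 does not apply, allow a bounded number of survivors.
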